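\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cI{\mathcal{I}}
\def\veps{\varepsilon}
\def\vrho{\varrho}
\def\vphi{\varphi}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\newcommand{\dv}[1]{\,{\mathrm d}#1}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\numberwithin{definition}{section}
\numberwithin{equation}{section}

\begin{document}
\title[Sharp sparsity bounds]{Sharp sparsity bounds for optimal transport
with strictly convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
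\subjclass{49Q22, 65K10, 90C08, 28A78}
\begin{abstract}
Active-set methods for discretized optimal transport rely on optimal plans
having thin supports. For costs $L(y-x)$ with $L$ strictly convex on $\R^d$,
$d\ge2$, and compactly supported marginals, we show that the support can be
covered by $o(h^{1-2d})$ balls of radius $h$. No better rate holds, even for
$C^\infty$ costs and smooth positive densities on boxes. In particular, there is
a smooth strictly convex cost, with necessarily degenerate Hessian, for which
the optimal map between the uniform measures on two rectangles has a graph of
Hausdorff dimension three. On quasiuniform meshes with $N$ nodes, the smallest
active set that retains all discrete solutions has a size of order $N^{2-1/d}$
in the worst case over costs and meshes.
\end{abstract}
\keywords{Optimal transport, sparsity, active sets, Hausdorff dimension,
lower bounds}
\maketitle

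\section{Introduction}
A transport plan between two measures $\mu$ and $\nu$ on $\R^d$ is a measure on
$\R^{2d}$. If the marginals are discretized on meshes with $M\sim N\sim h^{-d}$
nodes, a discrete plan thus has $MN$ coefficients. Bartels and
Hertzog~\cite{BarHer17} solve the resulting linear program on an {\em active
set} of pairs of nodes that is predicted by approximate multipliers. Their
method is motivated by the following reasoning. If the cost is strictly convex
and $\mu$ has a density, then the optimal plan is concentrated on a graph, so
that about $M+N$ pairs should matter. Their experiments with power costs largely
support this. In \cite[Section~2.4]{BarHer17} they note that the underlying
dimension count is rigorous for the quadratic cost and might fail in other
situations. We determine how much sparsity strict convexity provides.

For costs $c(x,y)=L(y-x)$ with $L:\R^d\to\R$ strictly convex, the critical
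dimension is $2d-1$ and not $d$. If $d\ge2$ and the marginals are compactly
supported, the support of every optimal plan can be covered by $o(h^{1-2d})$
balls of radius $h$. This requires no smoothness of $L$ and no densities.
Conversely, for every positive function $\omega$ with $\omega(h)\to0$ we
construct a strictly convex $L\in C^\infty(\R^d)$ and smooth positive densities
on two boxes such that a multiple of $\omega(h)h^{1-2d}$ balls is needed for all
small $h$, even if a small fixed amount of mass may be discarded. The optimal
maps in these examples are homeomorphisms. For $d=2$ the marginals are the
uniform measures on $[0,1]^2$ and $[0,2]\times[0,3]$, which are the rectangles
used in \cite[Example~5.2]{BarHer17}.

On quasiuniform meshes this corresponds to $N^{2-1/d}$ pairs. The interpolant of
the optimal plan on which the error analysis of~\cite{BarHer17} is based has
$o(N^{2-1/d})$ nonzero coefficients, and in our examples it comes arbitrarily
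close to this bound. The smallest active set that is accurate in the sense of
\cite[Proposition~4.1]{BarHer17}, i.e., that preserves the set of solutions, has
$O(N^{2-1/d})$ elements. It can have exactly $N^{2-1/d}$ elements if the cost and
a slight shear of the domains are allowed to depend on $h$. A single solution
with at most $M+N-1$ atoms always exists, but in our smooth examples such
solutions are poor approximations of the exact plan.

That optimal plans for strictly convex costs and absolutely continuous $\mu$ are
given by maps is due to Gangbo and McCann~\cite{GanMcC96}. The work closest to
ours is that of McCann, Pass, and Warren~\cite{McPaWa12}. They show that the
support is locally contained in a $d$-dimensional Lipschitz manifold if
$c\in C^2$ and $D^2_{xy}c$ is invertible, and they observe that general
continuous costs admit plans of larger dimension. Near a point at which
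$D^2_{xy}c$ has rank $r$ the bound is $2d-r$, cf.~\cite{McC14}. This gives no
information where $D^2L$ vanishes, which for strictly convex $L$ may happen on a
set of positive measure. Rectifiability for homogeneous costs with definite
Hessian away from the origin is shown in~\cite{GutMon24}, and the sharp bound
$d+1$ for the Euclidean distance is obtained in~\cite{Ng26}. By~\cite{McPaWa12}
the Hessians of our smooth costs have to degenerate somewhere, and the power
costs tested in~\cite{BarHer17} admit no such examples.

Several known ideas enter the proofs. The upper bound starts from Minty's change
of variables~\cite{Min62}, as does~\cite{McPaWa12}. The examples exploit that the
minimizer of a parametric convex program can be an arbitrary continuous function
of the parameter~\cite{BaDiNe08}, and that very anisotropic costs lead to nearly
triangular maps~\cite{CaGaSa10}. The main difficulty is to keep the marginals
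smooth while the map becomes rough. For this we use pairs of nets with parallel
coordinate lines, classically known as Combescure transforms,
cf.~\cite{PiPoSk24} for the area preserving case, and maps that match the normals
of nested surfaces, cf.~\cite{BogKol09}.

The article is organized as follows. Section~\ref{sec_ot} fixes the setting. The
covering estimate is proved in Section~\ref{sec_cover}, and
Section~\ref{sec_active} contains upper and lower bounds for active sets. The
smooth examples are constructed in Section~\ref{sec_ex}.

\section{Transport plans and their discretization}\label{sec_ot}
This section collects notation, a sufficient condition for optimality, and the
quantities by which we measure sparsity.

\subsection{General formulation}
Let $d\ge2$, let $X,Y\subset\R^d$ be compact, and let $c(x,y)=L(y-x)$ with a
strictly convex function $L:\R^d\to\R$. An optimal plan minimizes
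$\int c\dv{\pi}$ among the probability measures on $X\times Y$ with marginals
$\mu$ and $\nu$. A set $\Gamma\subset\R^d\times\R^d$ is {\em $c$-monotone} if
\[
c(x,y)+c(x',y')\le c(x,y')+c(x',y)
\quad\text{for all }(x,y),(x',y')\in\Gamma.
\]
The support of an optimal plan is $c$-monotone, cf.~\cite{GanMcC96,Vil08}.

\subsection{Discretization}
Suppose that $X$ and $Y$ are triangulated with maximal mesh-size $h$, nodes
$x_1,\dots,x_M$ and $y_1,\dots,y_N$, and piecewise affine nodal basis functions
$\vphi_{x_i}$ and $\vphi_{y_j}$. As in~\cite{BarHer17}, the discrete problem is
the transport problem between
\[
\mu_h=\sum_i\langle\mu,\vphi_{x_i}\rangle\delta_{x_i},\qquad
\nu_h=\sum_j\langle\nu,\vphi_{y_j}\rangle\delta_{y_j},
\]
and the interpolant $\cI_h^*\pi$ of a measure $\pi$ on $X\times Y$ has the
coefficients $\langle\pi,\vphi_{x_i}\otimes\vphi_{y_j}\rangle$. Restricting the
discrete problem to an index set $\cA$ is an {\em accurate reduction} if it does
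not change the set of solutions. This holds if and only if $\cA$ contains the
union $\cA_h^*$ of the supports of all discrete solutions.

\subsection{Optimality conditions}
The optimal maps in our examples are identified by the following standard
duality argument.

\begin{lemma}\label{la_opt}
Let $L,u\in C^1(\R^d)$ with $L$ strictly convex and $u$ convex. Let $T:X\to Y$ be
a homeomorphism with $T_\#\mu=\nu$ and
\begin{equation}\label{eq_opt}
\nabla L(T(x)-x)=\nabla u(x)\quad\text{for all }x\in X.
\end{equation}
Then $(\id\times T)_\#\mu$ is the unique optimal plan.
\end{lemma}

\begin{proof}
For $y\in Y$, the convex function $L(y-\cdot)+u$ has a critical point at
$T^{-1}(y)$. Let $\psi(y)$ be its minimal value and let $\phi=-u$. Then
$\phi(x)+\psi(y)\le c(x,y)$ on $X\times Y$, with equality if and only if
$\nabla L(y-x)=\nabla u(x)$. Since $\nabla L$ is injective, this means $y=T(x)$.
Integrating with respect to an arbitrary plan proves the assertion.
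\end{proof}

\subsection{Sparsity}
We let $\cC(S,h)$ be the least number of closed balls of radius $h$ that cover
$S$, and write $B_R$ for the closed ball of radius $R$ about the origin.
Throughout, $\omega$ is a positive function with $\omega(h)\to0$ as $h\to0$.

\begin{definition}
A plan $\pi$ is {\em $\omega$-spread} if there are a compact set $E$ with
$\pi(E)>0$ and a number $h_0>0$ such that
\begin{equation}\label{eq_spread}
\pi(E\cap B)\le h^{2d-1}/\omega(h)
\end{equation}
for every ball $B\subset\R^{2d}$ of radius $h\le h_0$.
\end{definition}

Such a plan satisfies $\cC(\spt\pi,h)\ge\pi(E)\,\omega(h)h^{1-2d}$ for
$h\le h_0$. If $\omega(h)=1/\log(1/h)$ for small $h$, then its support has
Hausdorff dimension at least $2d-1$ by the mass distribution principle.

\section{Covering estimate}\label{sec_cover}
For the quadratic cost, the midpoint $(x+y)/2$ of a pair in a $c$-monotone set
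determines the displacement $y-x$ in a Lipschitz continuous way. For a general
strictly convex cost we show that fixing the midpoint up to an error $h$ still
removes one degree of freedom from the displacement. We use the inequality
\begin{equation}\label{eq_mid}
L(z)+L(z')\le L\Big(\frac{z+z'}2+e\Big)+L\Big(\frac{z+z'}2-e\Big).
\end{equation}
Given $R>0$, let $\sigma(h)$ be the supremum of $|z-z'|$ over all
$z,z'\in B_{2R}$ that satisfy~\eqref{eq_mid} for some $|e|\le h$. We have
$\sigma(h)\le4R$. Compactness and strict convexity imply that $\sigma(h)\to0$ as
$h\to0$.

\begin{theorem}\label{thm_cover}
Let $L:\R^d\to\R$ be strictly convex, $d\ge2$. Every $c$-monotone set
$\Gamma\subset B_R\times B_R$ satisfies
\[
\cC(\Gamma,h)\le C_d\Big(1+\frac Rh\Big)^d\Big(1+\frac{\sigma(h)}h\Big)^{d-1}
\]
with a constant that depends only on $d$. In particular,
$\cC(\Gamma,h)=o(h^{1-2d})$, and the $(2d-1)$-dimensional Hausdorff measure of
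$\Gamma$ vanishes.
\end{theorem}

\begin{proof}
We cover $B_R$ by $C_d(1+R/h)^d$ sets of diameter $h$ and fix one of them. Let
$Z$ consist of the displacements $y-x$ of those $(x,y)\in\Gamma$ whose midpoints
belong to this set. By monotonicity, any $z,z'\in Z$ satisfy~\eqref{eq_mid} with
$e$ the difference of the two midpoints. Hence $Z$ has diameter at most
$\sigma(h)$. It suffices to show that $\cC(Z,h)\le C_d(1+\sigma(h)/h)^{d-1}$.

(i) For $z\in Z$ we choose a subgradient $p_z\in\partial L(z)$ and set
\[
L_z(w)=L(z+w)-L(z)-p_z\cdot w\ge0,\qquad
\kappa(z)=\max_{|w|\le4h}L_z(w)>0.
\]
The maximum is attained at $4h\,n_z$ for a unit vector $n_z$. A subgradient $q$
of $L_z$ at this point satisfies $q\cdot(w-4hn_z)\le L_z(w)-\kappa(z)\le0$ for all
$|w|\le4h$. Thus $q=\lambda n_z$, and the choice $w=0$ gives
$\lambda\ge\kappa(z)/(4h)$. It follows that
\begin{equation}\label{eq_growth}
L_z(w)\ge\kappa(z)\,\frac{n_z\cdot w}{4h}\quad\text{if }n_z\cdot w\ge4h.
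\end{equation}

(ii) For $z,z'\in Z$ and $t\in[0,1]$ let
\[
G_{z,z'}(t)=(1-t)L(z)+tL(z')-L\big((1-t)z+tz'\big).
\]
This function is concave and nonnegative, and it does not change if an affine
function is subtracted from $L$. With $w=z'-z$ we have
$w/2\pm e=\frac34(\frac23w)+\frac14(\pm4e)$, so that~\eqref{eq_mid} and convexity
yield
\[
L_z(w)\le\tfrac32L_z(\tfrac23w)+\tfrac12\kappa(z).
\]
This is the inequality $G_{z,z'}(2/3)\le\kappa(z)/3$. Concavity gives
$\max G_{z,z'}\le3G_{z,z'}(2/3)$, and by symmetry we obtain
\begin{equation}\label{eq_gap}
\max G_{z,z'}\le\min\{\kappa(z),\kappa(z')\}.
\end{equation}

(iii) For every $z\in Z$ there is a signed coordinate vector $v$ with
$n_z\cdot v\ge d^{-1/2}$. We fix $v$ and a tube parallel to $v$ whose cross
section has diameter $h$. Let $Z'$ be the set of those $z\in Z$ in the tube for
which $n_z\cdot v\ge d^{-1/2}$. Suppose that $z_0,z_1,z_2\in Z'$ are such that
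\[
a=(z_1-z_0)\cdot v\ge24\sqrt d\,h,\qquad b=(z_2-z_1)\cdot v\ge24\sqrt d\,h.
\]
For $t=a/(a+b)$ the point $(1-t)z_0+tz_2$ has distance at most $h$ from $z_1$.
Moreover, $n_{z_1}\cdot(z_2-z_1)\ge b/\sqrt d-h\ge4h$ and $tb\ge12\sqrt d\,h$.
Expressing $G_{z_0,z_2}$ in terms of $L_{z_1}$ and using~\eqref{eq_growth} we find
\[
G_{z_0,z_2}(t)\ge tL_{z_1}(z_2-z_1)-\kappa(z_1)
\ge\big(\tfrac{11}4-1\big)\kappa(z_1).
\]
Hence~\eqref{eq_gap} implies $\kappa(z_1)<\min\{\kappa(z_0),\kappa(z_2)\}$.

Four points $z_0,\dots,z_3\in Z'$ with consecutive gaps of at least
$24\sqrt d\,h$ in the direction $v$ would therefore satisfy both
$\kappa(z_1)<\kappa(z_2)$ and $\kappa(z_2)<\kappa(z_1)$. No such points exist, so
that $\cC(Z',h)\le C_d$. Since $Z$ is the union of
$C_d(1+\sigma(h)/h)^{d-1}$ sets of the form $Z'$, the estimate follows.
\end{proof}

Quantitative convexity leads to smaller exponents.

\begin{remark}
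If $L\in C^{1,\alpha}_{\rm loc}$ and $L(z)+L(z')-2L((z+z')/2)\ge c_0|z-z'|^q$ on
$B_{2R}$ with $c_0>0$ and $q\ge2$, then $\sigma(h)\le Ch^{(1+\alpha)/q}$ for
$h\le1$. The upper box dimension of $\Gamma$ is then at most
$d+(d-1)(1-(1+\alpha)/q)$, which equals $d$ for $\alpha=1$ and $q=2$. We do not
claim that the intermediate exponents are sharp.
\end{remark}

\section{Size of active sets}\label{sec_active}
For quasiuniform meshes we have $h^{1-2d}\sim N^{2-1/d}$. The covering estimate
bounds active sets by this quantity.

\begin{proposition}\label{prop_upper}
Assume that $X,Y\subset B_R$, that $h\le1$, and that distinct nodes of each
triangulation have distance at least $c_0h$. Let $\pi$ be an optimal plan. Then
$|\cA_h^*|$ and the number of nonzero coefficients of $\cI_h^*\pi$ are at most
$Ch^{1-2d}$, where $C$ depends only on $d$, $R$, and $c_0$. For fixed $L$ both
numbers are $o(h^{1-2d})$.
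\end{proposition}

\begin{proof}
The set $\cA_h^*$ is the support of an average of finitely many discrete
solutions and hence is $c$-monotone. A pair with a nonzero coefficient in
$\cI_h^*\pi$ lies within distance $2h$ of the $c$-monotone set $\spt\pi$. A ball
of radius $3h$ contains a bounded number of pairs of nodes, so both assertions
follow from Theorem~\ref{thm_cover}.
\end{proof}

The bound that is uniform in $L$ is attained on slightly sheared uniform grids.

\begin{proposition}\label{prop_shear}
For every integer $m\ge1$ there are a smooth, uniformly convex function $L$ and
linear shears $S_\pm$, arbitrarily close to the identity, with the following
property. Let $\mu$ and $\nu$ be the Lebesgue measures on $X=S_+[0,1]^d$ and
$Y=S_-[0,1]^d$, and use the images of one triangulation of the cube whose nodes
are the $N=(m+1)^d$ points of the uniform grid. Then $|\cA_h^*|=N^{2-1/d}$.
\end{proposition}

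\begin{proof}
Let $\ell$ be a linear form on $\R^{d-1}$ that is injective on $\Z^{d-1}$ and so
small that $|\ell|\le1/(8m)$ on $[0,1]^{d-1}$. We set
$S_\pm(a,s)=(a,s\pm\ell(a))$ and $L_0(z',z_d)=\ell(z')^2+z_d^2$. For nodes
$x=S_+(a,s)$ and $y=S_-(b,t)$ we compute
\[
L_0(y-x)-2\ell(a)^2-2\ell(b)^2=(t-s)\big(t-s-2\ell(a+b)\big).
\]
The right-hand side vanishes if $s=t$ and is positive otherwise. Corresponding
nodes have equal positive weights, so corresponding layers have equal masses.
The optimal plans for $L_0$ are thus precisely the plans supported in $\{s=t\}$.
The plan that is a product measure on every layer charges all $(m+1)^{2d-1}$ of
these pairs.

The map $z\mapsto(\ell(z'),z_d)$ is injective on the finite set of differences
$y_j-x_i$. Hence there is $W\in C_c^\infty(\R^2)$ with $W(\ell(z'),z_d)=|z|^2$ on
that set. For small $\veps>0$ the function $L_0(z)-\veps W(\ell(z'),z_d)$ is
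convex. Adding $\veps|z|^2$ gives a uniformly convex function $L$ that defines the
same linear program as $L_0$.
\end{proof}

\begin{remark}
The shears cannot be omitted. By~\eqref{eq_mid} with $e=0$, distinct pairs in a
$c$-monotone set have distinct midpoints. If both meshes use the same uniform
grid on a cube, it follows that $|\cA_h^*|\le2^dN$.
\end{remark}

Spread plans give lower bounds for fixed data and arbitrary meshes. The next
result applies to the smooth examples of Section~\ref{sec_ex}.

\begin{proposition}\label{prop_lower}
Let $\pi$ be $\omega$-spread with corresponding set $E$.

{\rm(i)} If $2h\le h_0$ and the coefficients of $\cI_h^*\pi$ outside an index set
$\cA$ sum to at most $\pi(E)/2$, then
$|\cA|\ge\frac12\pi(E)\,\omega(2h)\,(2h)^{1-2d}$.

{\rm(ii)} Let $\omega(h)=1/\log(1/h)$ for small $h$, and let $0<s<2d-1$. There is
$c_s>0$ such that every probability measure with at most $m$ atoms in its support
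has Wasserstein distance $W_1$ at least $c_sm^{-1/s}$ from $\pi$.
\end{proposition}

\begin{proof}
(i) The coefficients of $\cI_h^*(\pi|_E)$ are at most $(2h)^{2d-1}/\omega(2h)$
by~\eqref{eq_spread}, and those with indices in $\cA$ sum to at least $\pi(E)/2$.

(ii) We have $\pi(E\cap B)\le C_sr^s$ for all balls of radius $r$. If
$mC_sr^s=\pi(E)/2$, a mass of at least $\pi(E)/2$ has distance at least $r$ from
all atoms.
\end{proof}

For such a plan, discrete solutions with $O(h^{-d})$ atoms cannot converge in
$W_1$ with an order larger than $d/(2d-1)$, which is $2/3$ in the plane.

\section{Smooth examples}\label{sec_ex}
We now construct $\omega$-spread optimal plans for smooth data. On a set of
positive measure the optimal maps shift horizontal layers by an amount that
depends very irregularly on the height. Outside this set the shifts are removed
one scale at a time. In the plane this requires the layers to bend, whereas for
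$d\ge3$ it can be done essentially within each layer.

\subsection{Oscillating shifts}\label{sec_osc}
Let $\theta_k=1-2^{-k-1}$ and $P_k=\{t\in\R:||t|-1|\le\theta_k\}$. To {\em thin}
an interval at stage $k$ means to replace it by the image of $P_k$ under an
affine map from $[-2,2]$ onto the interval. This multiplies its measure by
$\theta_k$.

Let $n\ge1$, and let $\tau_k>0$, $k\ge1$, be such that $m_k=\tau_k/\tau_{k+1}$ is
an integer with $m_k\ge2$. Such numbers exist below any prescribed positive
bounds. We divide $[-\tau_k,\tau_k]^n$ into $m_k^n$ congruent cubes and denote the
set of their centers by $\Lambda_k$.

Starting from a compact interval $J_0$ we define $J_k$ as follows. Every component
of $J_{k-1}$ is divided into {\em periods} of a common length $\delta_k$. Every
period is divided into $m_k^n$ equal {\em blocks}, which are labeled bijectively
by the elements of $\Lambda_k$. Thinning all blocks gives $J_k$. For $t\in J_k$ we
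let $\lambda_k(t)$ be the label of the block that contains $t$. The set
$K=\bigcap_kJ_k$ has measure $|J_0|\prod_k\theta_k>0$.

\begin{lemma}\label{la_osc}
Given $\omega$ and $(\tau_k)$, the lengths $\delta_k$ can be chosen such that for
all signs $s_k=\pm1$ the function $F=\sum_ks_k\lambda_k$ satisfies
\[
\big|\{t\in K:(t,F(t))\in B\}\big|\le h^{n+1}/\omega(h)
\]
for every ball $B\subset\R^{1+n}$ of radius $h\le\delta_1$.
\end{lemma}

\begin{proof}
Let $\rho_k$ be the uniform probability measure on
\[
\Big\{(t,w):t\in J_k,\ w\in\sum_{j\le k}s_j\lambda_j(t)
+[-\tau_{k+1},\tau_{k+1}]^n\Big\}.
\]
Its density $D_k$ does not depend on the lengths $\delta_j$ or on the signs. The
measures $\rho_k$ converge weakly to the image $\rho$ of the uniform probability
measure on $K$ under $t\mapsto(t,F(t))$.

Since $\Lambda_k=-\Lambda_k$, the restrictions of $\rho_{k-1}$ and $\rho_k$ to a
period of stage $k$ have the same $w$-marginal. Thus $\rho_k$ results from
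$\rho_{k-1}$ by moving mass by at most $\delta_k$. Using
$\delta_{j+1}\le\delta_j/2$ we deduce that $\rho(B)$ is bounded by the
$\rho_k$-measure of the concentric ball of radius $h+2\delta_{k+1}$. Hence
$\rho(B)\le D_k(6h)^{n+1}$ if $h\ge\delta_{k+1}$. We choose $\delta_k$ so small that
$6^{n+1}|K|D_k\,\omega(h)\le1$ for all $h\le\delta_k$, and apply this bound with
the index $k$ for which $\delta_{k+1}<h\le\delta_k$.
\end{proof}

\subsection{Transport between rectangles}
We parametrize the source point $x$ and the displacement $z$ by
$q=(\xi,\eta)\in\R^2$. Subscripts $\xi$ and $\eta$ denote derivatives. A
{\em net} is a pair of smooth maps $x,z$ into $\R^2$ such that
\[
\det Dz>0,\qquad x_\xi=\alpha z_\xi,\quad x_\eta=\beta z_\eta,\qquad
\det D(x+z)=6\det Dx
\]
with positive functions $\alpha$ and $\beta$. The {\em standard net} is
$x^0(q)=(\xi,\eta/2)$, $z^0(q)=q$. The maps $x^0$ and $x^0+z^0$ take
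$Q=[0,1]\times[0,2]$ onto $[0,1]^2$ and $[0,2]\times[0,3]$, respectively. A smooth
vector field $p$ is {\em conjugate} to a net if
\[
p_\xi\cdot z_\eta=p_\eta\cdot z_\xi=0,
\]
and we then set $A[p]=p_\xi\cdot z_\xi$ and $B[p]=p_\eta\cdot z_\eta$. We use three
facts.

\smallskip
(F1) If a net on $\R^2$ is standard outside a compact set, then $x$, $z$, and
$x+z$ are proper local diffeomorphisms and hence diffeomorphisms of $\R^2$. For a
conjugate field the forms $p\cdot\mathrm dz$ and $p\cdot\mathrm dx$ are closed, so
that $p=\nabla L\circ z=\nabla u\circ x$ with smooth functions $L$ and $u$. The
bilinear form $D^2L$ has the matrix $\diag(A,B)$ in the basis $z_\xi,z_\eta$, and
$D^2u$ has the matrix $\diag(\alpha A,\beta B)$ in the basis $x_\xi,x_\eta$.

(F2) Write $z_{\xi\eta}=\gamma_1z_\xi+\gamma_2z_\eta$, $U=p\cdot z_\xi$, and
$V=p\cdot z_\eta$. Then $p$ is conjugate if and only if
$U_\eta=V_\xi=\gamma_1U+\gamma_2V$. This is a linear Goursat problem, which
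integration turns into a Volterra system. On a rectangle or on the plane it has a
unique smooth solution with prescribed smooth values of $U$ on a horizontal line
and of $V$ on a vertical line. The solution depends smoothly on parameters.

(F3) We call a vertical strip {\em transparent} if $z_\xi$ is a positive multiple
of $e_1$ in it. There, the component $p_1$ of a conjugate field depends only on
$\xi$, and $A[p]=p_1'(\xi)|z_\xi|$. A horizontal strip is transparent if $z_\eta$
is a positive multiple of $e_2$, and then the same holds for $p_2$, $\eta$, and
$B[p]$.

\smallskip
The following building block shifts four squares relative to their surroundings.

\begin{lemma}\label{la_block}
Let $0<\theta<1$ and $P=\{t:||t|-1|\le\theta\}$. Let $g$ be a smooth odd function
such that $g'\ge0$ vanishes exactly on $P$ and equals~$1$ near $\pm2$. There is
$\bar\tau>0$ such that for $|\tau|\le\bar\tau$ there exist a net on $[-2,2]^2$ and
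a conjugate field $p$ with the following properties.
\begin{enumerate}
\item[(a)] The net is standard near the boundary. We have $p_1=g(\xi)$ on both
horizontal edges and $p_2=g(\eta)$ on both vertical edges.
\item[(b)] The vertical and horizontal strips over a neighborhood of $P$ are
transparent.
\item[(c)] On $P\times P$ we have $x=x^0+\sign(\xi)\tau e_1$ and
$z=z^0+2\sign(\xi)\tau e_1$.
\item[(d)] $A[p]\ge0$ vanishes exactly where $\xi\in P$, and $B[p]\ge0$ vanishes
exactly where $\eta\in P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We first define a net on $[-1,1]^2$. Let $\theta<\theta'<\theta''<1$, choose
$\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-\theta'',\theta'']$, and set
$\zeta(t)=t\chi(t)$ and $s=5\tau/4$. For small $s$ the equations
\[
w_1=z_1+s\chi(z_1)\zeta'(w_2),\qquad z_2=w_2+s\chi'(z_1)\zeta(w_2)
\]
define a diffeomorphism $z\mapsto w$ of the square that is the identity near the
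boundary. It preserves area, because $\mathrm dw_1\wedge\mathrm dw_2$ and
$\mathrm dz_1\wedge\mathrm dz_2$ both equal
$(1+s\chi'\zeta')\,\mathrm dz_1\wedge\mathrm dw_2$. Hence
$\Psi(z)=(4w_1,\frac32w_2)$ satisfies $\det D\Psi=6$.

The matrix $D\Psi$ has simple eigenvalues close to $4$ and $3/2$, with
eigenvectors $r_1=(1,*)$ and $r_2=(*,1)$ that equal $e_1$ and $e_2$ near the
boundary. Let $\xi(z)$ be constant along $r_2$ with $\xi=z_1$ on the lower edge.
Let $\eta(z)$ be constant along $r_1$ with $\eta=z_2$ on the left edge. The map
$z\mapsto(\xi,\eta)$ depends smoothly on $s$ and is the identity for $s=0$. For
small $s$ it is a diffeomorphism of the square. We denote its inverse by $z(q)$
and set
\[
x=\tfrac15\big(z+\Psi(z)\big).
\]
This is a net, since $z_\xi$ and $z_\eta$ are multiples of $r_1$ and $r_2$, and
\[
\det(6I+D\Psi)=42+6\tr D\Psi=6\det(I+D\Psi).
\]
It is standard near the left and lower edges. We have $z=(z_1(\xi),\eta)$ near the
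upper edge, $z=(\xi,z_2(\eta))$ near the right edge, and $x=(z_1,z_2/2)$ near both.

(ii) For small $s$ the strip $|\xi|\le\theta'$ lies in $\{|z_1|<\theta''\}$. There
we have $\Psi=(4z_1+4s\zeta'(z_2),\frac32z_2)$, so that
\[
r_1=e_1,\qquad r_2=\big(-\tfrac85s\zeta''(z_2),1\big),\qquad
\xi=z_1+\tfrac85s\zeta'(z_2).
\]
Similarly, the strip $|\eta|\le\theta'$ lies in $\{|w_2|<\theta''\}$. With
$m(z_1)=4+4s\chi'(z_1)$ we have $\Psi=(4z_1+4s\chi(z_1),6z_2/m)$ there, so that
\[
r_2=e_2,\qquad r_1=\Big(1,\frac{-6z_2m'}{m(m^2-6)}\Big),\qquad
\eta=z_2\Big(\frac85\Big(1-\frac6{m^2}\Big)\Big)^{1/2}.
\]
Both strips are thus transparent. On their intersection we find
$z=(\xi-2\tau,\eta)$ and $x=(\xi-\tau,\eta/2)$.

(iii) We translate $q$ and $z$ by $(-1,-1)$ and $x$ by $(-1,-1/2)$, which gives a
net on $[-2,0]^2$. Let $p$ be the conjugate field with $p_1=g(\xi)$ on the lower
edge and $p_2=g(\eta)$ on the left edge. In the strip $|\xi+1|\le\theta'$ we have
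$A[p]=g'(\xi)|z_\xi|$ by~(F3). Outside this strip $A[p]$ is positive for small $s$,
because it equals $g'(\xi)$ for $s=0$. The same argument applies to $B[p]$.

By (F3) we also have $p=(p_1(\xi),g(\eta))$ near $\eta=0$ and
$p=(g(\xi),p_2(\eta))$ near $\xi=0$. Since $g$ is odd, each of the maps
$f=x,z,p$ extends smoothly to $[-2,2]^2$ by the rule $f(\Sigma q)=\Sigma f(q)$ for
the reflections $\Sigma$ in the coordinate axes. The extensions satisfy (a)--(d).
\end{proof}

Because of transparency, blocks can be nested without creating any error in the
marginals.

\begin{theorem}\label{thm_plane}
Let $\mu$ and $\nu$ be the uniform probability measures on $X=[0,1]^2$ and
$Y=[0,2]\times[0,3]$. For every $\omega$ there is a strictly convex function
$L\in C^\infty(\R^2)$ such that the optimal plan is unique, is induced by a
homeomorphism, and is $\omega$-spread.
\end{theorem}

\begin{proof}
(i) {\em Nets.} Let $I_0=[0,1]$, and obtain $I_k$ by thinning every component of
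$I_{k-1}$. We denote the common length of the components of $I_{k-1}$ by $4a_k$.
For $\theta=\theta_k$ we fix $g=g_k$ and $\bar\tau=\bar\tau_k$ as in
Lemma~\ref{la_block}. We apply Section~\ref{sec_osc} with $n=1$, $J_0=[0,2]$, and
$\tau_k\le a_k\bar\tau_k$, and we denote the length of the blocks of stage $k$ by
$4b_k$. The components of $I_k\times J_k$ are called {\em $k$-cells}.

Starting from the standard net, we define nets $(x^k,z^k)$ on $\R^2$ that are
standard outside $Q$ and have two further properties. First, the strips
$I_k'\times\R$ and $\R\times J_k'$ are transparent for open neighborhoods $I_k'$ of
$I_k$ and $J_k'$ of $J_k$. Second, on $I_k\times J_k$ we have
\begin{equation}\label{eq_cells}
x^k=x^0+F^ke_1,\qquad z^k=z^0+2F^ke_1,\qquad
F^k=\sum_{j\le k}s_j(\xi)\lambda_j(\eta).
\end{equation}
Here $s_j(\xi)$ is $-1$ in the left half and $+1$ in the right half of a component
of $I_{j-1}$.

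Every $(k-1)$-cell is a stack of rectangles $q_0+D[-2,2]^2$ with
$D=\diag(a_k,b_k)$, one for each block of stage $k$. On such a rectangle we set
\[
z^k(q)=z^{k-1}(q_0)+Dz\big(D^{-1}(q-q_0)\big)
\]
and define $x^k$ in the same way, where $(x,z)$ is the net of
Lemma~\ref{la_block} with $\tau=\lambda_k/a_k$. Elsewhere we keep the previous net.
On a $(k-1)$-cell the previous net is standard up to constants, so by~(a) nothing
changes near the boundaries of the rectangles. The two properties follow
from~(b) and~(c).

Let $y^k=x^k+z^k$. For $j\ge k$ the diffeomorphisms $x^j$ and $x^k$ agree outside
the $k$-cells and map every $k$-cell onto the same set. The diameters of the
$k$-cells and, by~\eqref{eq_cells}, of their images tend to zero. Hence $x^k$ and
its inverse converge uniformly, and the same holds for $y^k$ and $z^k$. The limits
$x^\infty$, $y^\infty$, and $z^\infty$ are therefore homeomorphisms. The maps
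$y^k\circ(x^k)^{-1}:X\to Y$ have Jacobian $6$, so their uniform limit
$T=y^\infty\circ(x^\infty)^{-1}$ satisfies $T_\#\mu=\nu$.

(ii) {\em Conjugate fields.} Let $p^0=(G_0(\xi),H_0(\eta))$ with smooth functions
whose derivatives are nonnegative and vanish exactly on $I_0$ and $J_0$,
respectively. For $k\ge1$ let $G_k$ be a smooth function with
\[
G_k'(\xi)=a_k^{-2}g_k'\big((\xi-\xi_0)/a_k\big)
\]
on the component of $I_{k-1}$ with center $\xi_0$, and $G_k'=a_k^{-2}$ outside
$I_{k-1}$. We define $H_k$ in the same way from the blocks of stage $k$ and $b_k$.
Let $p^k$ be the field that is conjugate to $(x^k,z^k)$ with $p^k_1=G_k$ on
$\{\eta=0\}$ and $p^k_2=H_k$ on $\{\xi=0\}$.

We go through the rectangles of stage $k$ from bottom to top and from left to
right. Suppose that $p_1^k=G_k$ on the lower edge and $p_2^k=H_k$ on the left edge
of a rectangle. By uniqueness in~(F2), the field $p^k$ then differs there by a
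constant from $D^{-1}p(D^{-1}(q-q_0))$, with $p$ from Lemma~\ref{la_block}. By~(a)
the same data occur on the opposite edges, and by~(F3) they are carried unchanged
to the next rectangles. Hence this description holds in all rectangles, and
$p_1^k=G_k$ in the remaining part of $I_{k-1}'\times\R$. With (d) and (F3) we
conclude that
\begin{equation}\label{eq_pos}
A[p^k]=0\ \text{ on }I_k\times\R,\qquad
A[p^k]>0\ \text{ on }(I_{k-1}'\setminus I_k)\times\R.
\end{equation}
The analogous statement holds for $B[p^k]$.

In particular, $p^k$ is constant on every $k$-cell. It is thus conjugate to all
later nets, with unchanged functions $A[p^k]$ and $B[p^k]$. For the same reason
its potentials $L_k$ and $u_k$ from~(F1) satisfy
\begin{equation}\label{eq_pot}
\nabla L_k\circ z^j=p^k=\nabla u_k\circ x^j\quad\text{for }k\le j\le\infty.
\end{equation}

(iii) {\em The cost.} Let $\veps_0=1$ and $A_k=\sum_{j\le k}\veps_jA[p^j]$. We claim
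that if the numbers $\veps_k>0$ are successively chosen small enough, then
\begin{equation}\label{eq_ind}
A_k\ge(1-2^{-k})A_{k-1}\ge0,\qquad\{A_k=0\}=I_k\times\R.
\end{equation}
On $I_{k-1}'\times\R$ this follows from~\eqref{eq_pos}. On the compact set
$Q\setminus(I_{k-1}'\times\R)$ the function $A_{k-1}$ has a positive lower bound.
Outside $Q$ we use~(F3). If $\xi\notin I_0$ then $A[p^k]=G_k'>0$, and if
$\xi\in I_0$ then all $A[p^j]$ have the same values as at the nearest point of $Q$.
This proves the claim. We impose the same conditions on
$B_k=\sum_{j\le k}\veps_jB[p^j]$, and we require that $L=\sum_k\veps_kL_k$ and
$u=\sum_k\veps_ku_k$ converge in $C^\infty_{\rm loc}(\R^2)$.

By (F1) the partial sums of both series are convex. Thus $L$ and $u$ are convex,
and~\eqref{eq_pot} gives~\eqref{eq_opt}. Let $\bar L_k=\sum_{j\le k}\veps_jL_j$.
Since $\prod_{j\ge1}(1-2^{-j})>1/4$, it follows from~\eqref{eq_ind} that
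$L-\bar L_k/4$ is convex.

Suppose that $L$ is affine on a segment. Then so is $\bar L_k$, and the preimage of
the segment under $z^k$ is a curve with $A_k\dot\xi^2+B_k\dot\eta^2=0$. Thus
$\dot\xi=0$ whenever $\xi\notin I_k$, so the range of $\xi$ is a point or lies in
one component of $I_k$. The same holds for $\eta$ and $J_k$. Letting $k\to\infty$
shows that the preimage of the segment under $z^\infty$ is a point. Hence $L$ is
strictly convex, and by Lemma~\ref{la_opt} the unique optimal plan is
$\pi=(\id\times T)_\#\mu$.

(iv) {\em The plan.} Let $K'=\bigcap_kI_k$, and let $E$ be the image of
$K'\times K$ under $(x^\infty,y^\infty)$. By~\eqref{eq_cells} the map $x^\infty$
halves the area of every cell. Hence $\pi|_E$ is the image of half the Lebesgue
measure on $K'\times K$, and $\pi(E)>0$. On this set we have
\[
(x^\infty,y^\infty)=\big(\xi+F,\ \tfrac12\eta,\ 2\xi+3F,\ \tfrac32\eta\big),
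\qquad F=\sum_ks_k(\xi)\lambda_k(\eta),
\]
which is an injective linear function of $(\xi,\eta,F)$. A ball $B$ of radius $h$
therefore confines $(\xi,\eta,F)$ to a ball of radius $Ch$. Applying
Lemma~\ref{la_osc} for every $\xi$ and integrating gives
$\pi(E\cap B)\le C'h^3/\omega(Ch)$ for small $h$, with absolute constants $C$ and
$C'$. Using $C'\omega(\cdot/C)$ in place of $\omega$ in the lemma
yields~\eqref{eq_spread}.
\end{proof}

\subsection{Higher dimensions}
For $d\ge3$ the layers have dimension at least two. A ball within a layer can then
be shifted by means of nested spheres with moving centers.

\begin{theorem}\label{thm_space}
Let $d\ge3$, $X=[-4,4]^d$, and let $\nu$ be the uniform probability measure on
$Y=[-8,8]^d$. For every $\omega$ there are a strictly convex function
$L\in C^\infty(\R^d)$ and a probability measure $\mu$ with a positive density
$f\in C^\infty(X)$ such that the optimal plan is unique, is induced by a
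homeomorphism, and is $\omega$-spread.
\end{theorem}

\begin{proof}
Let $n=d-1\ge2$ and write points as $(x',t)\in\R^n\times\R$. For $k\ge1$ we set
\[
S_k=1+4^{-k}[1,2],\qquad G_k=1+4^{-k}[\tfrac12,1].
\]
These intervals tile $(1,3/2]$, and $G_k$ lies between $S_{k+1}$ and $S_k$. Let
$\chi_k$ be a smooth nondecreasing function that passes from $0$ to $1$ within a
compact subset of the interior of $G_k$.

(i) {\em A radial map.} Let $j=1+\sum_kc_k\chi_k$ with $c_k>0$ so small that $j$ is
smooth and $j\le2$. For $0\le r\le2$ we define
\[
R(r)^n=n\int_0^rj(s)s^{n-1}\dv{s},\qquad\vrho(r)=R(r)-r.
\]
Then $\vrho=0$ on $[0,1]$. For $r>1$ we have $1<(R/r)^n<j(r)$ and therefore
$R'=j\,(r/R)^{n-1}>R/r>1$. In particular, $R/r$ is strictly increasing. Since $j$
is constant on $S_k$ and $n\ge2$, the derivative $\vrho'$ is not constant on $S_k$.
Hence there are smooth functions $\beta_k$, supported in the interior of $S_k$,
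with
\[
\int\beta_k\dv{r}=0,\qquad\int\beta_k\vrho'\dv{r}=-1.
\]
As $\vrho(2)<1$, we may extend $\vrho$ smoothly such that $\vrho'>0$ for $r>1$ and
$\vrho(r)=r$ for $r\ge3$. We extend $R=r+\vrho$ and $j=R^{n-1}R'/r^{n-1}$
accordingly.

(ii) {\em Nested spheres.} We apply Section~\ref{sec_osc} with $J_0=[0,1]$ and
numbers $\tau_k$ that are subject to smallness conditions stated below. These
conditions involve only $\vrho$ and $\beta_k$. We extend $\lambda_k$ from $J_k$ to a
smooth function $F_k:\R\to[-\tau_k,\tau_k]^n$ with support in $(0,1)$, and set
$F=\sum_kF_k$. For $r>1$ and unit vectors $e\in\R^n$ let
\begin{gather*}
v(r,t)=\sum_k\beta_k(r)F_k(t),\qquad\gamma(r,e,t)=\frac r{1+v(r,t)\cdot e},\\
a(r,t)=-\int_r^\infty v(s,t)\dv{s},\qquad
b(r,t)=-\int_r^\infty\vrho'(s)v(s,t)\dv{s},\\
\bx(r,e,t)=(a+re,\,t),\qquad\bz(r,e,t)=(b+\vrho e,\,t).
\end{gather*}
For $r\in G_k$ we have $a=0$ and $b=F_1+\dots+F_k$, and for $r\ge3/2$ we have
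$a=b=0$. We take $\tau_k$ so small that $|v|\le1/2$ and $\partial_r\gamma>0$. The
spheres in both families are then strictly nested. Thus $\bx$ is a diffeomorphism
onto $\{|x'|>1\}$, and $\bz$ is a diffeomorphism onto the complement of the curve
$Z=\{(F(t),t):t\in\R\}$.

The Jacobians of $\bx$ and $\bx+\bz$ are $r^{n-1}(1+v\cdot e)$ and
$2R^{n-1}R'(1+v\cdot e)$, respectively. At the point $\bx(r,e,t)$ we either have
$|x'|=r$, or both numbers belong to the same interval $S_k$. Hence the map
$T^0=(\bx+\bz)\circ\bx^{-1}$ satisfies
\begin{equation}\label{eq_jac}
\det DT^0=2j(r)=2j(|x'|),
\end{equation}
regardless of how fast the functions $F_k$ oscillate.

(iii) {\em The cost.} We define smooth functions $u_k$ and $L_k$ on $\R^d$ by
\[
u_k(\bx)=\int_1^rs\chi_k(s)\dv{s},\qquad
L_k(\bz)=\int_1^rs\chi_k(s)\vrho'(s)\dv{s},
\]
extended by zero. Differentiating the identities $|x'-a|=r$ and $|z'-b|=\vrho$
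gives
\begin{equation}\label{eq_grad}
\nabla u_k(\bx)=\chi_k\gamma\,(e,-e\cdot\partial_ta),\qquad
\nabla L_k(\bz)=\chi_k\gamma\,(e,-e\cdot\partial_tb).
\end{equation}
Consider the Hessians with respect to the first $n$ variables. On a shell
$r\in S_i$ with $i>k$ they vanish. If $i\le k$, they depend only on $r$, $e$, and
the value $F_i(t)$, and not on $k$. They are positive definite if $F_i(t)=0$, and
we take $\tau_i$ so small that they remain so. Outside the shells the functions
are radial about a center that depends on $t$, with the nondecreasing radial
derivative $r\chi_k(r)$. There the Hessians are positive semidefinite, and
definite where $\chi_k>0$.

It follows that $u_k+C_kt^2$ and $L_k+C_kt^2$ are convex on $\R^d$ for some
$C_k>0$. On the shells with $i\le k$ and for $t\in[0,1]$ this is a consequence of
compactness. On the gaps $r\in G_i$, $i\le k$, the function $u_k$ does not depend
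on $t$, while $L_k=\Phi(z'-b(t))$ with $D^2\Phi\ge0$, so that
$D^2L_k\ge-|\nabla\Phi||b''|\,e_d\otimes e_d$. Elsewhere neither function depends
on $t$. We set
\[
u=\frac{t^2}2+\sum_k\veps_ku_k,\qquad L=\frac{t^2}2+\sum_k\veps_kL_k,\qquad
\chi=\sum_k\veps_k\chi_k.
\]
Here $0<\veps_{k+1}\le\veps_k/2$, $\sum_k\veps_kC_k\le1/4$, and the $\veps_k$ are so
small that the series converge in $C^\infty_{\rm loc}$. Then $u-t^2/4$ and
$L-t^2/4$ are convex, and $D^2L$ is positive definite outside $Z$. A segment on
which $L$ is affine must be horizontal and contained in $Z$, so it is a point.
Thus $L$ is strictly convex. It grows quadratically, so that $\nabla L$ is a
homeomorphism of $\R^d$.

(iv) {\em The map.} Let $T=\id+(\nabla L)^{-1}\circ\nabla u$. We have $T(x)=y$ if and
only if $x$ minimizes the strictly convex and coercive function $L(y-\cdot)+u$.
Hence $T$ is a continuous bijection of $\R^d$ and thus a homeomorphism. For
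$|x'|\le1$ we have $\nabla u(x',t)=(0,t)=\nabla L(F(t),t)$, i.e.,
\begin{equation}\label{eq_core}
T(x',t)=(x'+F(t),\,2t).
\end{equation}
For $|x'|>1$ the horizontal part of $\nabla u$ is nonzero, so that $T(x)-x\notin Z$.
There $T$ is smooth and $\det DT=\det(I+(D^2L)^{-1}D^2u)\ge1$.

To compare $T$ with $T^0$ we consider the equations
\begin{equation}\label{eq_sys}
\begin{split}
\gamma(\tilde r,e,\tilde t)&=\gamma(r,e,t),\\
\tilde t&=t+\veps\,\gamma(r,e,t)\,
e\cdot\big(\partial_tb(\tilde r,\tilde t)-\partial_ta(r,t)\big).
\end{split}
\end{equation}
Since $\gamma$ increases in $r$ and equals $r$ outside the shells, the first
equation implies that $\tilde r=r$ or that both numbers lie in the same $S_i$. In
either case $\chi(\tilde r)=\chi(r)$. By~\eqref{eq_grad}, a solution with
$\veps=\chi(r)$ therefore satisfies
\[
T\big(\bx(r,e,t)\big)=\bx(r,e,t)+\bz(\tilde r,e,\tilde t).
\]
In particular, $T=T^0$ at points with $|x'|>1$ for which $t\notin(0,1)$ or
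$|x'|\ge3/2$.

For $\veps=0$ the system~\eqref{eq_sys} has the solution
$(\tilde r,\tilde t)=(r,t)$, which is nondegenerate because $\partial_r\gamma>0$.
We apply the implicit function theorem near the compact set
$\Omega_k=\{|x'|\in G_k\cup S_k,\ 0\le t\le1\}$. It provides a smooth map
$\Xi_k(x,\veps)$, defined for small $\veps$ and independent of the sequence
$(\veps_i)$, such that
\[
\Xi_k(x,0)=T^0(x),\qquad T(x)=\Xi_k\big(x,\chi(|x'|)\big)\quad\text{on }\Omega_k,
\]
provided that $\chi$ is small on $G_k\cup S_k$. On this interval
$\chi=\veps_k\chi_k+\sum_{i>k}\veps_i$, and the sum is at most $\veps_k$. In view
of~\eqref{eq_jac} we may therefore choose $\veps_k$ so small that
\[
\big\|\det DT-2j(|x'|)\big\|_{C^k(\Omega_k)}\le1/k.
\]
All derivatives of this difference then tend to zero as $|x'|\downarrow1$. Hence
$\det DT$, extended by the value $2$ to $|x'|\le1$, is a smooth positive function.
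We let $f$ be this function divided by $|Y|$.

(v) {\em The plan.} Outside $X$ the map $T$ agrees with the homeomorphism
$(x',t)\mapsto(R(|x'|)x'/|x'|,2t)$, which takes $X$ onto $Y$. Thus $T(X)=Y$. The
change of variables formula for $|x'|>1$, and Fubini's theorem
with~\eqref{eq_core} for $|x'|\le1$, show that $T$ pushes $\mu=f\dv{x}$ forward to
$\nu$. By Lemma~\ref{la_opt} it induces the unique optimal plan $\pi$.

Let $E$ be the graph of $T$ over $\{|x'|\le1,\ t\in K\}$, so that $\pi(E)>0$.
By~\eqref{eq_core} its points are an injective linear function of $(x',t,F(t))$.
Lemma~\ref{la_osc} and integration in $x'$ give
$\pi(E\cap B)\le C'h^{2n+1}/\omega(Ch)$ for balls of small radius $h$, with
constants that depend only on $d$. Since $2n+1=2d-1$, rescaling $\omega$ as before
proves~\eqref{eq_spread}.
\end{proof}

For $\omega(h)=1/\log(1/h)$, Theorem~\ref{thm_cover} shows that the graphs of the
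optimal maps in Theorems~\ref{thm_plane} and~\ref{thm_space} have Hausdorff and
box dimension exactly $2d-1$.

\end{document}
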